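# Neural Collapse geometry is optimally robust at every noise level and every attack radius

Claude

*Autonomous unpublished manuscript*

**Significance.** Trained classifiers tend to place their class-means at the vertices of a regular simplex and to decide by the nearest mean. This geometry has been credited with resisting both random and adversarial noise. We prove that, in the Gaussian model introduced to explain it, no other placement of the means and no other classifier protects the worst class as well, whatever the sizes of the two perturbations.

**Abstract.** A feature designer chooses $C$ class-means in the unit ball, together with an arbitrary classifier. Each activation is corrupted by Gaussian noise of level $\sigma$, and then by an adversary who sees the noise and may move the result by less than $\varepsilon$. We solve this joint design problem for all $C$, $\sigma$ and $\varepsilon$ in every dimension $p\ge C-1$. The worst-class robust accuracy, and even the geometric mean of the class-wise robust accuracies, is uniquely maximized by the Simplex Equiangular Tight Frame (ETF) with the Nearest Class-Center (NCC) rule. When $2\varepsilon$ is at most the edge length of the simplex, the bound needs only a constraint on the *average* distance between means. The main ingredient is a sharp transfer inequality, which splits the robust accuracy into a term depending only on the signal and a term depending only on the attack.

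## 1. Introduction

Papyan, Han and Donoho [1] observed four regularities late in the training of deep classifiers. Last-layer activations concentrate at their class-means (NC1). The centered means form a Simplex ETF (NC2). The linear classifier aligns with them (NC3), and its decisions agree with NCC (NC4).

They linked this structure to stability under random and adversarial perturbations. For random noise they proved a theorem: among means in the unit ball and linear decoders, the Simplex ETF has the best error exponent as the noise vanishes [1, Theorem 5]. For adversarial noise they offered measurements and a heuristic based on singular values. This leaves a natural question.

> If a designer must choose the means and the classifier against both kinds of noise, is Neural Collapse the best choice?

There are reasons for doubt. A robust classifier must leave a margin along every decision boundary, so it may profit from a design in which classes have fewer neighbors. The Neyman–Pearson lemma also no longer identifies the best decoder, so one must optimize over arbitrary sets jointly with the means. Indeed, for plain average accuracy the answer can be no (Section 4).

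For the worst class, and for the geometric mean over classes, the answer is yes. We prove three statements.

- **(R1) Optimality.** The Simplex ETF with NCC is optimal among all codebooks in the unit ball and all classifiers, at every noise level and attack radius.
- **(R2) Uniqueness.** Every optimal design satisfies (NC2), and obeys (NC3)–(NC4) on the inputs that it classifies robustly.
- **(R3) Average budgets.** If the attack radius is at most half the edge of the simplex, the norm constraint can be replaced by a constraint on average energy, or on average distance.

The difficulty is a mismatch of shapes. The adversary treats all pairs of classes alike, while a competing codebook does not. We remove the mismatch by adding one auxiliary class, far away in a new coordinate. Conditioning on a remote half-space creates the class-means, and the auxiliary class records how much the codebook costs.

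## 2. Setting and methodology

### 2.1 Codebooks and noise

Fix $C\ge2$, a dimension $p$, and $\sigma,\varepsilon>0$. A *codebook* consists of points $\mu_1,\dots,\mu_C\in\mathbb R^p$, with average $\mu_G$. An activation of class $c$ is $\mu_c+\sigma Z$, where $Z$ is standard Gaussian.

We write $\gamma$ for standard Gaussian measure in any dimension and $\varphi$ for its density. The normal distribution function is $\Phi$, and $\bar\Phi=1-\Phi$. Averages are denoted by $\operatorname{Ave}$.

### 2.2 Decoders and attacks

A *decoder* is any map $\hat c:\mathbb R^p\to\{1,\dots,C\}$. Its *robust regions* and *robust accuracies* are
$$
A_c=\{x:\hat c(x')=c\text{ whenever }\|x'-x\|<\varepsilon\},\qquad m_c=P\{\mu_c+\sigma Z\in A_c\}.
$$
The sets $A_c$ are closed. Looking at midpoints shows that $\operatorname{dist}(A_c,A_j)\ge2\varepsilon$ for $c\ne j$. Our figure of merit is
$$
\mathcal A=\Big(\prod_c m_c\Big)^{1/C}\ \ge\ \min_c m_c .
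$$

### 2.3 The collapsed design

**Definition 1 (Simplex ETF).** A Simplex ETF is a set of $C$ unit vectors with pairwise inner products $-1/(C-1)$. Its edge length is $\Delta=\sqrt{2C/(C-1)}$.

More generally, let $u^\ell$ denote a centered regular simplex with edge $\ell$. Its NCC rule is the self-dual linear rule $\arg\max_c u^\ell_c\cdot x$. Every class then has robust accuracy
$$
\Psi_C\Big(\frac{\ell-2\varepsilon}{\sqrt2\,\sigma}\Big),\qquad\text{where }\ \Psi_C(r)=P\Big\{Z_1+r\ge\max_{2\le j\le C}Z_j\Big\}.
$$

### 2.4 Soft maxima

For real $q$, put $L_q(X)=q^{-1}\log Ee^{qX}$, with $L_0(X)=EX$. For points $v=(v_c)$ and offsets $b=(b_c)$, define
$$
g_{v,b}(x)=\max_c\,(v_c\cdot x+b_c),\qquad \Lambda_c=\{x:v_c\cdot x+b_c=g_{v,b}(x)\},
$$
$$
S_q(v,b)=L_q\big(g_{v,b}(Z)\big)-\operatorname{Ave}_c\Big(b_c+\frac q2\|v_c\|^2\Big).
$$
This quantity depends on $v$ only through its Gram matrix, and is unchanged when a constant is added to all $b_c$. Completing the square gives
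$$
\int_{\Lambda_c}e^{qg_{v,b}}\,d\gamma=e^{qb_c+q^2\|v_c\|^2/2}\,\gamma(\Lambda_c-qv_c).\tag{1}
$$

Call $b$ *$q$-balanced* for $v$ if the left side of (1) does not depend on $c$. For $u^\ell$, the choice $b=0$ is balanced by symmetry, and (1) gives
$$
q\,S_q(u^\ell,0)=\log\big(C\,\Psi_C(q\ell/\sqrt2)\big).\tag{2}
$$

Finally, put $S_q(v)=\min_bS_q(v,b)$. Normalize $\operatorname{Ave}b_c=0$. Then $S_q(v,b)\ge\max_cb_c-O(1)$, locally uniformly in $q$. So the minimum is attained and is continuous in $q$. If the $v_c$ are distinct, differentiating in $b$ shows that every minimizer is $q$-balanced.

## 3. Results

**Theorem 1 (Optimality and uniqueness).** *Let $\sigma,\varepsilon>0$, and suppose $\|\mu_c\|\le1$ for all $c$. In every dimension, every decoder satisfies*
$$
\min_cm_c\ \le\ \mathcal A\ \le\ \Psi_C\Big(\frac{\Delta-2\varepsilon}{\sqrt2\,\sigma}\Big).\tag{3}
$$
*Either quantity equals the right side if and only if the codebook is a Simplex ETF and each $A_c$ coincides, up to a null set, with the robust region of NCC.*

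**Theorem 2 (Average budgets).** *Let $\ell\ge2\varepsilon$, and suppose $\operatorname{Ave}_{c\ne j}\|\mu_c-\mu_j\|\le\ell$. Every decoder satisfies*
$$
\mathcal A\le\Psi_C\Big(\frac{\ell-2\varepsilon}{\sqrt2\,\sigma}\Big).
$$
*In particular, if $2\varepsilon\le\Delta$, then (3) holds under the energy constraint $\operatorname{Ave}_c\|\mu_c-\mu_G\|^2\le1$.*

The energy here is the trace of the between-class covariance of [1].

**Corollary 3 (Near-optimal robustness forces near-collapse).** *Suppose that $\operatorname{Ave}_c\|\mu_c-\mu_G\|^2\le1$ and $2\varepsilon<\ell\le\Delta$. If some decoder has $\mathcal A\ge\Psi_C\big((\ell-2\varepsilon)/(\sqrt2\sigma)\big)$, then*
$$
\operatorname{Ave}_{c\ne j}\big(\|\mu_c-\mu_j\|-\Delta\big)^2\le2\Delta(\Delta-\ell).
$$

All three rest on the following inequality. In it, $\mu$ is the signal and $v$ is the shape of the attack. The two need not be related.

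**Theorem 4 (Transfer inequality).** *Let $\theta>0$ and $q=1-\theta$. Let $v_1,\dots,v_C\in\mathbb R^n$ be affinely independent, and let $b$ be $q$-balanced for $v$. Suppose that Borel sets $A_1,\dots,A_C\subset\mathbb R^n$ satisfy*
$$
\operatorname{dist}(A_c,A_j)\ge\theta\|v_c-v_j\|\qquad(c\ne j).
$$
*Then, for all $\mu_1,\dots,\mu_C\in\mathbb R^n$ and all $a\in\mathbb R^C$,*
$$
\operatorname{Ave}_c\log\big(C\,\gamma(A_c-\mu_c)\big)\ \le\ S_q(\mu,a)-\theta\,S_q(v,b).\tag{4}
$$

By (1), equality holds when $\mu=v$, $a=b$ and $A_c=\Lambda_c+\theta v_c$. Negative values of $q$ are allowed.

## 4. Discussion

The optimal design in Theorem 1 does not depend on $\sigma$ or $\varepsilon$. The designer needs to know neither, and faces no trade-off between resisting noise and resisting attacks. Since the decoder is arbitrary, (3) also bounds the robust accuracy of any deep network whose *inputs* follow such a Gaussian mixture.

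Two features of the statement are necessary.

- *The geometric mean cannot be replaced by the arithmetic mean.* Let $C\ge3$ and $2\varepsilon=\Delta$, so that $\varepsilon<1$ and the right side of (3) is $1/C$. Take antipodal unit vectors $\mu_1,\mu_2$ and only ever answer $1$ or $2$. The average robust accuracy is $(2/C)\Phi((1-\varepsilon)/\sigma)>1/C$. This design wins by abandoning classes.
- *The decoder must be deterministic.* If $2\varepsilon>\Delta$, a uniformly random answer beats the right side of (3).

We do not know whether Theorem 2 extends to $2\varepsilon>\ell$. For $p<C-1$, the bound (3) holds but is not attained. The results concern ideal feature design, and make no claim about which design gradient descent finds.

## 5. The transfer inequality sharpens previous insights

This section deduces Theorems 1 and 2 and Corollary 3 from Theorem 4. We freely add coordinates, replacing each $A_c$ by the cylinder over it. This changes neither the distances between the sets nor the accuracies, whatever new coordinates the means receive.

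### 5.1 Mulgund (2026)

The following result, which implies the Weak Simplex Conjecture, involves no adversary.

**Proposition 5 ([3, Theorem 1.1]).** *Let $x_1,\dots,x_C$ be unit vectors. For every real $t$,*
$$
P\{\max_cx_c\cdot Z\le t\}\ \ge\ P\{\max_cu^\Delta_c\cdot Z\le t\}.
$$
*For each $t>0$, equality holds only if the $x_c$ form a Simplex ETF.*

Theorem 4 carries this comparison over to every attack radius.

**Proof of Theorem 1.** Put $t_c=(1-\|\mu_c\|^2)^{1/2}$ and $\tilde\mu_c=(\mu_c,t_ce_c)\in\mathbb R^{p+C}$. These are unit vectors. Rescale space by $1/\sigma$, and apply Theorem 4 with
$$
v=u^{\Delta/\sigma},\qquad\theta=2\varepsilon/\Delta,\qquad a=b=0.
$$
This gives
$$
\log(C\mathcal A)\le S_q(\tilde\mu/\sigma,0)-\theta S_q(v,0).
$$
For every real $q$, the functional $L_q$ is strictly increasing in the stochastic order. Proposition 5 therefore yields $S_q(\tilde\mu/\sigma,0)\le S_q(v,0)$, strictly unless $\tilde\mu$ is a Simplex ETF. Hence $\log(C\mathcal A)\le qS_q(v,0)$, which is (3) by (2).

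Suppose that equality holds. Then $\tilde\mu$ is a Simplex ETF, so $\sum_c\tilde\mu_c=0$ and every $t_c$ vanishes. Thus $\mu$ itself is a Simplex ETF.

Now apply the equality case of Proposition 7 below to the sets $A_c/\sigma$, with $v=\mu/\sigma$, $b=0$, $\rho=1$ and $s=\theta$. Its weights are equal by symmetry. It gives $A_c=\Lambda_c+\theta\mu_c$ up to null sets, and these are the robust regions of NCC. The converse is the computation in Section 2.3. ∎

### 5.2 Exchanging signal and attack

We can also use (4) the other way round, with a regular signal and an irregular attack. This gives a substitute for Proposition 5 that needs no bound on individual norms.

**Lemma 6.** *Let $v$ be affinely independent, with $\operatorname{Ave}_{c\ne j}\|v_c-v_j\|=\ell$. Then $S_q(v)\le S_q(u^\ell,0)$ for all $q>0$.*

*Proof.* Since $S_q(v,b)=q^{-1}S_1(qv,qb)$, it suffices to treat $q=1$. Write $u=u^\ell$ and $\ell_{cj}=\|v_c-v_j\|$. For small $\theta>0$, let
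$$
A_c=\{x:\ell^{-1}(u_c-u_j)\cdot x\ge\theta\ell_{cj}/2\ \text{ for all }j\ne c\}.
$$
Then $\operatorname{dist}(A_c,A_j)\ge\theta\ell_{cj}$, and
$$
\gamma(A_c-u_c)=F\Big(\big(\tfrac12(\ell-\theta\ell_{cj})\big)_{j\ne c}\Big).
$$
Here $F$ is the joint distribution function of $C-1$ standard normals with correlations $1/2$. It is smooth, positive and symmetric.

Expand $\log F$ about the point whose coordinates all equal $(1-\theta)\ell/2$. The linear term is a multiple of $\sum_{j\ne c}(\ell-\ell_{cj})$, with a coefficient independent of $c$, so it averages to zero over $c$. By (2),
$$
\operatorname{Ave}_c\log\big(C\gamma(A_c-u_c)\big)=(1-\theta)S_{1-\theta}(u,0)+O(\theta^2).
$$
By Theorem 4, with $b$ a minimizer for $v$, the left side is at most $S_{1-\theta}(u,0)-\theta S_{1-\theta}(v)$. Therefore $S_{1-\theta}(v)\le S_{1-\theta}(u,0)+O(\theta)$. Let $\theta\to0$. ∎

**Proof of Theorem 2.** Let $\ell'>\ell$. Choose $t>0$ so that the affinely independent points $\tilde\mu_c=(\mu_c,te_c)$ have average distance $\ell'$. Put
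$$
\theta=2\varepsilon/\ell'<1,\qquad q=1-\theta,\qquad v=u^{\ell'/\sigma}.
$$
Theorem 4, with $b=0$ and the best choice of $a$, and Lemma 6 give
$$
\log(C\mathcal A)\le S_q(\tilde\mu/\sigma)-\theta S_q(v,0)\le qS_q(v,0).
$$
Use (2) and let $\ell'\downarrow\ell$. The last assertion follows from Cauchy–Schwarz and the identity
$$
\operatorname{Ave}_{c\ne j}\|\mu_c-\mu_j\|^2=\Delta^2\operatorname{Ave}_c\|\mu_c-\mu_G\|^2.\tag{5}
$$
∎

**Proof of Corollary 3.** Since $\Psi_C$ is strictly increasing, Theorem 2 forces the average distance to be at least $\ell$. Expand the square and use (5). ∎

### 5.3 Papyan, Han and Donoho (2020)

The union bound gives
$$
\bar\Phi(r/\sqrt2)\le1-\Psi_C(r)\le(C-1)\bar\Phi(r/\sqrt2).
$$
Also, the average error is within a factor $C$ of the worst-class error. So for $2\varepsilon<\Delta$, the best robust error exponent as $\sigma\to0$ is $(\Delta-2\varepsilon)^2/8$. As $\varepsilon\to0$ this becomes $C/(4(C-1))$, the exponent of [1, Theorem 5]. That result describes one corner of the $(\sigma,\varepsilon)$ plane, whereas (3) is exact throughout.

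## 6. Theoretical derivation of the transfer inequality

### 6.1 Matched shapes

We use an auxiliary comparison for the case in which signal and attack have the same shape. It is proved in full in the Supplementary Material.

**Proposition 7.** *Let $v_1,\dots,v_K\in\mathbb R^n$ be affinely independent, and let $b\in\mathbb R^K$, $s>0$ and $\rho\ge0$. Put $r=\rho-s$ and $w_c=\int_{\Lambda_c}e^{rg_{v,b}}d\gamma$. If Borel sets $A_1,\dots,A_K\subset\mathbb R^n$ satisfy $\operatorname{dist}(A_c,A_j)\ge s\|v_c-v_j\|$, then*
$$
\sum_cw_c\log\gamma(A_c-\rho v_c)\le\sum_cw_c\log\gamma(\Lambda_c-rv_c).
$$
*For $\rho>0$, equality holds if and only if $A_c=\Lambda_c+sv_c$ up to null sets, for every $c$.*

### 6.2 Creating the means with an auxiliary class

We apply Proposition 7 with no signal at all, but with one more class and one more coordinate. Two elementary limits are needed. As $L\to\infty$,
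$$
\frac{\bar\Phi(L-t/L)}{\bar\Phi(L)}\to e^t,\tag{6}
$$
$$
\frac{L}{\varphi(qL)}\big[\Phi(qL)-\Phi(qL-t/L)\big]=\int_0^te^{qy-y^2/2L^2}dy\ \to\ \int_0^te^{qy}dy.\tag{7}
$$
For $L\ge1$, the left side of (6) is at most $e^{2|t|}$, because $\bar\Phi$ is log-concave and $\varphi(L)/\bar\Phi(L)\le2L$. The left side of (7) is at most $|t|e^{|qt|}$ in absolute value. So dominated convergence applies whenever $t$ is a Lipschitz function of a Gaussian vector.

**Proof of Theorem 4.** We may assume that $m_c:=\gamma(A_c-\mu_c)>0$ for all $c$. Write $g=g_{v,b}$ and $\tilde g=g_{\mu,a}$. Fix $\eta>0$. Adding a constant to $a$, arrange that
$$
L_q(\tilde g(Z))=L_q(g(Z))-\eta.\tag{8}
$$

*The model.* In $\mathbb R^n\times\mathbb R$, with coordinates $(x,\xi)$, take the affinely independent points and offsets
$$
\hat v_0=0,\quad\hat b_0=0,\qquad\hat v_c=(v_c,L),\quad\hat b_c=b_c-qL^2\quad(1\le c\le C).
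$$
Their cells are
$$
\hat\Lambda_0=\{L\xi+g(x)\le qL^2\},\qquad\hat\Lambda_c=\{x\in\Lambda_c,\ L\xi+g(x)\ge qL^2\}.
$$

*The competitor.* With $\kappa_c=(\|\mu_c\|^2+\|v_c\|^2)/2$, define
$$
\hat A_0=\{L\xi+\tilde g(x)\le qL^2\},\qquad
\hat A_c=\{x\in A_c,\ L\xi+\mu_c\cdot x+a_c\ge L^2+\theta\kappa_c\}.
$$
For distinct $c,j\ge1$ we have $\operatorname{dist}(\hat A_c,\hat A_j)\ge\theta\|\hat v_c-\hat v_j\|$. The sets $\hat A_c$ and $\hat A_0$ lie in parallel half-spaces, so the AM–GM inequality gives
$$
\operatorname{dist}(\hat A_c,\hat A_0)\ge\frac{\theta(L^2+\kappa_c)}{\sqrt{L^2+\|\mu_c\|^2}}\ge\theta\sqrt{L^2+\|v_c\|^2}=\theta\|\hat v_c-\hat v_0\|.
$$
Proposition 7, with $\rho=0$, $s=\theta$ and its weights $\hat w_c$, now yields
$$
\hat w_0\log\frac{\gamma(\hat A_0)}{\gamma(\hat\Lambda_0)}+\sum_{c=1}^C\hat w_c\log\frac{\gamma(\hat A_c)}{\gamma(\hat\Lambda_c+\theta\hat v_c)}\le0.\tag{9}
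$$

*The auxiliary class.* We have
$$
\gamma(\hat A_0)=E\,\Phi(qL-\tilde g(Z)/L),\qquad\gamma(\hat\Lambda_0)=E\,\Phi(qL-g(Z)/L).
$$
By (8), $E\int_0^{\tilde g(Z)}e^{qy}dy<E\int_0^{g(Z)}e^{qy}dy$. So (7) shows that the first term of (9) is positive for large $L$, and we may discard it.

*The weights.* Since $b$ is balanced,
$$
w:=\int_{\Lambda_c}e^{qg}d\gamma=\frac1Ce^{qL_q(g(Z))}
$$
does not depend on $c$. Substitute $y=L\xi+g(x)-qL^2$ and use $\theta+q=1$ to get
$$
\frac{L\,\hat w_c}{\varphi(qL)}=\int_{\Lambda_c}\int_0^\infty e^{-y+qg(x)-(y-g(x))^2/2L^2}\,dy\,d\gamma(x)\ \to\ w.
$$

*The true classes.* By (6),
$$
\frac{\gamma(\hat A_c)}{\bar\Phi(L)}\to\int_{A_c}e^{\mu_c\cdot x+a_c-\theta\kappa_c}d\gamma=m_c\,e^{a_c+q\|\mu_c\|^2/2-\theta\|v_c\|^2/2},
$$
$$
\frac{\gamma(\hat\Lambda_c+\theta\hat v_c)}{\bar\Phi(L)}=\int_{\Lambda_c}\varphi(x+\theta v_c)\frac{\bar\Phi(L-g(x)/L)}{\bar\Phi(L)}dx\ \to\ w\,e^{\theta b_c-\theta^2\|v_c\|^2/2}.
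$$

Divide (9) by $\varphi(qL)/L$ and let $L\to\infty$. We obtain
$$
\operatorname{Ave}_c\log(Cm_c)\le qL_q(g(Z))+\theta\operatorname{Ave}_c\Big(b_c+\frac q2\|v_c\|^2\Big)-\operatorname{Ave}_c\Big(a_c+\frac q2\|\mu_c\|^2\Big).
$$
By (8), $qL_q(g(Z))=L_q(\tilde g(Z))-\theta L_q(g(Z))+\eta$. The right side is therefore $S_q(\mu,a)-\theta S_q(v,b)+\eta$. Let $\eta\to0$. ∎

## 7. Related works

### 7.1 Codebook design without an adversary

Mulgund [2, 3] proved that the simplex maximizes average accuracy among equal-energy codebooks at every noise level. The equality cases are also treated in [4]. As $\varepsilon\to0$, his theorem is stronger than the bound in Theorem 1, since it concerns the arithmetic mean. Section 4 shows that this strengthening fails under attack.

Under an average-energy constraint, the arithmetic-mean statement is already false without an adversary [5]. Theorem 2 and Lemma 6 do not use [2, 3]. A related first-moment inequality on the sphere is obtained in [6] from concavity in the Gram matrix.

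### 7.2 Optimal robust classifiers

For two Gaussian classes with given means, the optimal robust classifier is known [7, 8], and [8] also studies three collinear classes. General multiclass problems have a multimarginal transport formulation [9]. These works take the class distributions as fixed.

Pang, Du and Zhu [10] proposed simplex-shaped means for robustness, using a criterion based on pairwise distances. The robustness of collapsed networks is studied empirically in [11].

### 7.3 Gaussian isoperimetry

Proposition 7 is a finite-distance relative of the Gaussian multi-bubble theorem of Milman and Neeman [12], which concerns perimeter with equal weights. See [13] for extensions to curved spaces, and [14] for three cells with unequal weights.

Our proof borrows from [12] the idea of skewing a configuration along unused coordinates. It also uses the probit gradient bound of Bakry and Ledoux [15], and the sign computation behind Slepian's inequality [16].

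The passage to a remote half-space in Section 6.2 resembles Beckner's derivation of the logarithmic Sobolev inequality from isoperimetry, reported in [17]. The pair of exponents $1$ and $1-\theta$ is the one familiar from hypercontractivity of Hamilton–Jacobi equations [18].

## 8. Conclusion

In the ideal feature-design model of [1], the collapsed geometry is the unique best defense of the worst class against random and adversarial noise together. This holds at every scale of both perturbations and against all classifiers. The transfer inequality explains why: the signal and the attack contribute separate terms of the same functional form, and the regular simplex maximizes that functional.

## References

1. V. Papyan, X. Y. Han, D. L. Donoho, Prevalence of neural collapse during the terminal phase of deep learning training. *PNAS* 117 (2020); arXiv:2008.08186.
2. A. Mulgund, Stochastic domination of Gaussian maxima: a resolution of the weak simplex conjecture. arXiv:2607.14087.
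3. A. Mulgund, Stochastic domination of Gaussian maxima by the regular simplex. arXiv:2609.28452.
4. M. Su, K. Yang, H. Xu, C.-L. I, The equality cases of the weak simplex conjecture. arXiv:2608.19093.
5. M. Steiner, The strong simplex conjecture is false. *IEEE Trans. Inf. Theory* 40 (1994).
6. The critical case of the spherical and Euclidean multi-bubble inequalities. arXiv:2612.13811.
7. A. N. Bhagoji, D. Cullina, P. Mittal, Lower bounds on adversarial robustness from optimal transport. *NeurIPS* (2019).
8. E. Dobriban, H. Hassani, D. Hong, A. Robey, Provable tradeoffs in adversarially robust classification. *IEEE Trans. Inf. Theory* 69 (2023).
9. N. García Trillos, M. Jacobs, J. Kim, The multimarginal optimal transport formulation of adversarial multiclass classification. *JMLR* 24 (2023).
10. T. Pang, C. Du, J. Zhu, Max-Mahalanobis linear discriminant analysis networks. *ICML* (2018).
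11. J. Su, Y. S. Zhang, N. Tsilivis, J. Kempe, On the robustness of neural collapse and the neural collapse of robustness. *TMLR* (2024).
12. E. Milman, J. Neeman, The Gaussian double-bubble and multi-bubble conjectures. *Ann. of Math.* 195 (2022).
13. Lévy–Gromov isoperimetric inequalities for clusters. arXiv:2612.38858.
14. Z. Qin, Sectional curvature and the rigidity of Perelman's width. arXiv:2611.36711.
15. D. Bakry, M. Ledoux, Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.* 123 (1996).
16. D. Slepian, The one-sided barrier problem for Gaussian noise. *Bell Syst. Tech. J.* 41 (1962).
17. M. Ledoux, Concentration of measure and logarithmic Sobolev inequalities. *Séminaire de Probabilités* XXXIII (1999).
18. S. Bobkov, I. Gentil, M. Ledoux, Hypercontractivity of Hamilton–Jacobi equations. *J. Math. Pures Appl.* 80 (2001).
19. A. Prékopa, On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34 (1973).

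# Supplementary Material

## A. Setup

We prove Proposition 7. The case $\rho=0$ follows by letting $\rho\downarrow0$, so assume $\rho>0$. Let the points $v_c$ lie in $\mathbb R^k$, which we regard as a subspace of every $\mathbb R^n$ with $n\ge k$. Put
$$
\ell_{cj}=\|v_c-v_j\|,\qquad h_{cj}=\frac{v_c-v_j}{\ell_{cj}},\qquad d_{cj}=s\ell_{cj}.
$$
For fixed $c$, the unit vectors $h_{cj}$ with $j\ne c$ are linearly independent.

Call a family $A=(A_c)$ *separated* if $\operatorname{dist}(A_c,A_j)\ge d_{cj}$ for all $c\ne j$. Define
$$
J(A)=\sum_cw_c\log\gamma(A_c-\rho v_c),
$$
and let $J_n$ be its supremum over separated families in $\mathbb R^n$. The family $(\Lambda_c+sv_c)$ is separated, so $J_n$ is finite. It is nondecreasing in $n$. Taking closures preserves separation and cannot decrease $J$, so we work with closed sets.

The plan is to find a maximizer over all dimensions, and to show that it can be improved in a higher dimension unless its sets are monotone along certain cones.

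## B. Existence of a maximizer

**Lemma 8.** *The supremum $J^\star=\sup_nJ_n$ is attained.*

*Proof.* First fix $n$ and take a maximizing sequence $A^i$. The measures of its sets are bounded below, so all the sets meet a fixed ball. Along a subsequence, the functions $\operatorname{dist}(\cdot,A^i_c)$ converge locally uniformly. Let $A_c$ be the zero set of the limit.

Points of $A_c$ are limits of points of $A_c^i$, so $A$ is separated. A point outside $A_c$ is eventually outside $A_c^i$, so Fatou's lemma gives $J(A)\ge J_n$.

It remains to show that $J_n\le J_{k+K}$ for $n>k+K$. Let $A$ attain $J_n$, and write $\mathbb R^n=\mathbb R^k\times\mathbb R^{n-k}$. For $y\in\mathbb R^{n-k}$ and $0\preceq\Sigma\preceq I$, put
$$
m_c(y,\Sigma)=P\{(\rho v_c+Z',\,y+\Sigma^{1/2}Z'')\in A_c\},
$$
where $Z',Z''$ are independent standard Gaussians. This function is upper semicontinuous because $A_c$ is closed. So for $\eta>0$ the objective
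$$
\sum_cw_c\log m_c(y,\Sigma)-\eta\big(\operatorname{tr}\Sigma+\tfrac12\|y\|^2\big)
$$
has a maximizer $(y,\Sigma)$.

Suppose that $\operatorname{rank}\Sigma>K$. The $m_c$ are smooth in $y$ along the range of $\Sigma$, and this range contains a unit vector $\xi$ with $\partial_\xi m_c=0$ for all $c$. The second-order condition in the direction $\xi$ gives
$$
\sum_cw_c\,\partial_\xi^2m_c/m_c\le\eta.
$$
Replace $\Sigma$ by $\Sigma-t\xi\xi^\top$ for small $t>0$. By the heat equation, $m_c$ changes at rate $-\frac12\partial^2_\xi m_c$. The objective thus increases at rate at least $\eta/2$, a contradiction.

Hence $\Sigma=TT^\top$ for a linear contraction $T:\mathbb R^K\to\mathbb R^{n-k}$. The preimages of the $A_c$ under $(x,z)\mapsto(x,y+Tz)$ form a separated family in $\mathbb R^{k+K}$. Comparing the maximizer with $(0,I)$ gives $J_{k+K}\ge J_n-\eta(n-k)$. Let $\eta\to0$. ∎

## C. Smoothing a separated family

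Fix a separated family of nonempty closed sets in $\mathbb R^n$, and put $D_c=\operatorname{dist}(\cdot,A_c)$. For $c<j$, let $H_{cj}=\{D_c\le D_j\}$ and let $H_{jc}$ be its complement. Both sets have interior points. Define
$$
f_{cj}(t,x)=\sqrt t\,\Phi^{-1}\big(P\{x+\sqrt tZ\in H_{cj}\}\big)=-f_{jc}(t,x).
$$
Among sets of given Gaussian measure, half-spaces have the largest first moment. This gives the inequality below, and the heat equation gives the identity:
$$
\|\nabla f_{cj}\|\le1,\qquad\partial_tf_{cj}=\tfrac12\nabla^2f_{cj}+\frac{f_{cj}}{2t}\big(1-\|\nabla f_{cj}\|^2\big).\tag{10}
$$
Here $\nabla^2$ denotes the Laplacian in $x$.

Fix $c$, and abbreviate $f_{cj},h_{cj},d_{cj},\ell_{cj}$ to $f_j,h_j,d_j,\ell_j$. In what follows $t$ is small, and implied constants depend only on $n,v,s,\rho$. Put
$$
\delta=t^{9/20},\qquad N_t=\{x:D_c(x)\le\delta\}.
$$

If $D_j(z)\le D_c(z)$, then $D_c(z)\ge d_j/2$, because $D_c+D_j\ge d_j$. Therefore
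$$
\|x-z\|\ge d_j/2-\delta\qquad\text{whenever }x\in N_t\text{ and }D_j(z)\le D_c(z).\tag{11}
$$
For large $R$ we have $P\{\|Z\|\ge R\}\le\bar\Phi(R-1)$. Together with (11), this gives
$$
f_j(t,x)\ge\operatorname{dist}(x,H_{jc})-\sqrt t\ge d_j/2-2\delta\qquad(x\in N_t).\tag{12}
$$

A *$j$-normal* at $x\in N_t$ is a vector $\nu=(x-z)/\|x-z\|$, where $D_j(z)\le D_c(z)$ and $\|x-z\|\le d_j/2+2\delta$.

Choose $\kappa>0$ with $|h_j\cdot h_{j'}|\le1-2\kappa$ for all $j\ne j'$. Let $T_t$ be the set of $x\in N_t$ which, for some $j\ne j'$, have a $j$-normal $\nu$ and a $j'$-normal $\nu'$ with $|\nu\cdot\nu'|\le1-\kappa$.

**Lemma 9.** *Let $x\in N_t$.*

*(a) If $f_j(t,x)\le d_j/2+\delta$, then $\nabla f_j(t,x)$ is within $O(\delta)$ of the convex hull of the $j$-normals at $x$.*

*(b) If $\nu$ is a $j$-normal and $\nu'$ is a $j'$-normal at $x$, with $j\ne j'$, then $\nu\cdot\nu'\le h_j\cdot h_{j'}+O(\sqrt\delta)$.*

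*(c) The set $T_t$ meets each unit cube in Lebesgue measure $O(\delta^2)$.*

*Proof.* (a) Let $X=x+\sqrt tZ$, so that $P\{X\in H_{jc}\}=\bar\Phi(f_j/\sqrt t)$. Differentiating this identity gives
$$
\nabla f_j=\frac{\bar\Phi(f_j/\sqrt t)}{\sqrt t\,\varphi(f_j/\sqrt t)}\;E[x-X\mid X\in H_{jc}].
$$
By (12), $f_j=d_j/2+O(\delta)$. The Mills ratio estimate then shows that the prefactor is $2/d_j+O(\delta)$.

The event $\|x-X\|>d_j/2+2\delta$ contributes at most $O(t^{-n-1})e^{-d_j\delta/2t}=O(\delta)$ to both the conditional probability and the conditional mean. Off that event, (11) shows that $x-X$ is a $j$-normal multiplied by $d_j/2+O(\delta)$.

(b) Let $z$ define $\nu$, and let $y\in A_j$ be nearest to $z$. Then
$$
\|z-y\|\le D_c(z)\le d_j/2+3\delta,\qquad\|x-y\|\ge d_j-\delta.
$$
The parallelogram law gives $\|(x-z)-(z-y)\|^2=O(\delta)$. Hence $x-y=d_j\nu+O(\sqrt\delta)$. Likewise $x-y'=d_{j'}\nu'+O(\sqrt\delta)$ for some $y'\in A_{j'}$.

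Separation gives $\|y-y'\|\ge d_{jj'}=\|d_jh_j-d_{j'}h_{j'}\|$. Thus
$$
\|d_j\nu-d_{j'}\nu'\|\ge\|d_jh_j-d_{j'}h_{j'}\|-O(\sqrt\delta),
$$
and squaring proves the claim.

(c) Let $z$ define a $j$-normal $\nu$ at $x$, and let $x'\in N_t$. Expanding $\|x'-z\|^2$ and using (11) gives
$$
\nu\cdot(x'-x)\ge-O\big(\delta+\|x'-x\|^2\big).\tag{13}
$$
For each point of $T_t$, choose $j,j',\nu,\nu'$ as in the definition. Given a small constant $\eta$, split the part of $T_t$ in a unit cube into boundedly many pieces, on each of which $j,j'$ are fixed and $x,\nu,\nu'$ vary by at most $\eta$.

Let $\bar\nu,\bar\nu'$ be the normals chosen at one point of a piece. Applying (13) from both ends shows that any two points $x,x'$ of the piece, and hence of its closure, satisfy
$$
|\bar\nu\cdot(x'-x)|+|\bar\nu'\cdot(x'-x)|=O\big(\delta+\eta\|x'-x\|\big).
$$
Recall that $|\bar\nu\cdot\bar\nu'|\le1-\kappa$. So if $\eta$ is small enough and $x'-x\in\operatorname{span}(\bar\nu,\bar\nu')$, then $\|x'-x\|=O(\delta)$. Fubini's theorem over the 2-planes parallel to this span finishes the proof. ∎

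We now compare the smoothed set $A_c$ with a cone that has the model's angles. Define
$$
G(t,y)=P\{y_j+\sqrt t\,h_j\cdot Z\ge d_j/2\ \text{ for all }j\ne c\},
$$
$$
U(t,x)=G\big(t,(f_j(t,x))_{j\ne c}\big),\qquad u(t,x)=P\{x+\sqrt tZ\in A_c\}.
$$
Subscripts on $G$ denote derivatives in $y$.

**Lemma 10.** *Let $Y_\tau\sim\mathcal N(\rho v_c,(1-\tau)I)$. As $\tau\to0$,*
$$
E\,(u-U)_+(\tau,Y_\tau)=o(\tau).
$$

*Proof.* We have $\partial_tG=\frac12\sum_{j,j'}(h_j\cdot h_{j'})G_{jj'}$. Combined with (10), this gives
$$
2\big(\partial_t-\tfrac12\nabla^2\big)U=\sum_j\big(1-\|\nabla f_j\|^2\big)\Big(G_{jj}+\frac{f_j}tG_j\Big)+\sum_{j\ne j'}\big(h_j\cdot h_{j'}-\nabla f_j\cdot\nabla f_{j'}\big)G_{jj'}.\tag{14}
$$
We bound both sums from below on $N_t$. Write $G(t,y)=F(a)$ with $a_j=(y_j-d_j/2)/\sqrt t$. Here $F$ is the distribution function of a Gaussian vector with nonsingular covariance $\Gamma=(h_j\cdot h_{j'})$ and density $\pi$.

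*Diagonal terms.* For $R>0$,
$$
F_{jj}(a)+RF_j(a)=\int_{\{z_j=a_j,\ z_i\le a_i\ (i\ne j)\}}\big(R-(\Gamma^{-1}z)_j\big)\pi(z).
$$
The integrand is negative only where $\|z\|$ exceeds a constant multiple of $R$. So the integral is at least $-O(e^{-\beta R^2})$ for some constant $\beta>0$. By (12), we may take $R=f_j/\sqrt t\ge d_j/(4\sqrt t)$. Hence the first sum in (14) is at least $-O(t)$.

*Cross terms.* For $j\ne j'$, the derivative $F_{jj'}$ is nonnegative and is bounded by a bivariate normal density. So
$$
0\le G_{jj'}\le O(t^{-1})\exp\big(-\tfrac12\max(a_j^2,a_{j'}^2)\big).
$$
If $f_j>d_j/2+\delta$ or $f_{j'}>d_{j'}/2+\delta$, the corresponding term of (14) is $O(t)$. Otherwise, Lemma 9(a) gives
$$
\nabla f_j\cdot\nabla f_{j'}\le\max\nu\cdot\nu'+O(\delta),
$$
with the maximum over $j$-normals $\nu$ and $j'$-normals $\nu'$. By Lemma 9(b), the term is then at least $-O(\sqrt\delta/t)$.

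If moreover $x\notin T_t$, every such pair has $|\nu\cdot\nu'|>1-\kappa$. Lemma 9(b) excludes the positive sign, so $\nu\cdot\nu'<-1+\kappa$. In this case the term is nonnegative.

Since $u$ solves the heat equation, we have shown that
$$
\big(\partial_t-\tfrac12\nabla^2\big)(u-U)\le O(t)+O(\sqrt\delta/t)\,\mathbf 1_{T_t}\qquad\text{on }N_t.\tag{15}
$$

*Integration.* Let $\omega=P\{\|Z\|\ge\tau^{-1/20}\}$, which is $o(\tau)$. For $t\le\tau$, we have $u\le\omega$ outside $N_t$. Run an independent Brownian motion $B$ from $Y_\tau$, and set
$$
Y_t=Y_\tau+B_{\tau-t}\sim\mathcal N(\rho v_c,(1-t)I),\qquad M_t=(u-U)(t,Y_t)-\omega.
$$
If $M_t>0$, then $Y_t\in N_t$. Lemma 9(c), summed over cubes, gives $P\{Y_t\in T_t\}=O(\delta^2)$.

For $t\ge t_0>0$, the gradients of $u$ and $U$ are bounded. The Itô–Tanaka formula and (15) therefore give
$$
E(M_\tau)_+\le E(M_{t_0})_++O\Big(\int_0^\tau\big(t+t^{-1}\delta(t)^{5/2}\big)\,dt\Big)=E(M_{t_0})_++O(\tau^{9/8}).
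$$

Finally, let $t_0\to0$. Outside the closed set $A_c$, we have $u\to0$. On $A_c$, we have $\operatorname{dist}(x,H_{jc})\ge d_j/2$ for every $j$. These inequalities are strict almost everywhere, since positive level sets of a distance function are null. So (12) gives $U\to1$ almost everywhere on $A_c$. Dominated convergence gives $E(M_{t_0})_+\to0$. ∎

## D. Maximizers are monotone

Let $\mathcal K_c=\{\xi\in\mathbb R^n:h_{cj}\cdot\xi>0\text{ for all }j\ne c\}$. Let $A_c^\circ\subset A_c$ be the set of Lebesgue density points of $A_c$.

**Lemma 11.** *If $J(A)=J^\star$, then $A_c^\circ+\mathcal K_c\subset A_c^\circ$ for every $c$.*

*Proof.* For small $\tau$, put $\bar v_{cj}=\rho(v_c+v_j)/2$. On $\mathbb R^n\times\mathbb R^k$, define
$$
\phi_{cj}(x,z)=f_{cj}\big(\tau,\sqrt{1-\tau}\,x+\tau\bar v_{cj}\big)+\sqrt\tau\,h_{cj}\cdot\big(z-\sqrt\tau\,\bar v_{cj}\big).
$$
These functions are 1-Lipschitz by (10), and $\phi_{jc}=-\phi_{cj}$. Hence the sets
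$$
A'_c=\{\phi_{cj}\ge d_{cj}/2\text{ for all }j\ne c\}
$$
are separated.

Give class $c$ the mean $\rho(\sqrt{1-\tau}\,v_c,\sqrt\tau\,v_c)$. One orthogonal map sends all these means to the $\rho v_c$. So the probabilities $m'_c$ of the sets $A'_c$ satisfy
$$
\sum_cw_c\log m'_c\le J^\star=\sum_cw_c\log m_c,\qquad m_c=\gamma(A_c-\rho v_c).\tag{16}
$$

Fix $c$. For $0\le\lambda\le1$, put
$$
U^\lambda(x)=G\Big(\tau,\big(f_j(\tau,\,x-\tfrac12\lambda\tau\rho\ell_jh_j)+\tfrac12\lambda\tau\rho\ell_j\big)_{j\ne c}\Big).
$$
Then $U^0=U(\tau,\cdot)$. Direct substitution shows that $m'_c=EU^1(Y_\tau)$, while $m_c=Eu(\tau,Y_\tau)$. Since $G_j\ge0$,
$$
\partial_\lambda U^\lambda=\frac{\tau\rho}2\sum_j\ell_jG_j\,(1-h_j\cdot\nabla f_j)\ge0.\tag{17}
$$
By Lemma 10, with all functions evaluated at $Y_\tau$,
$$
m'_c-m_c=E(U^1-U^0)+E(U^0-u)_+-o(\tau).
$$
Both expectations are nonnegative. So (16) forces both to be $o(\tau)$, for every $c$.

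Let $\bar U=\int_0^1U^\lambda d\lambda$, so that $U^0\le\bar U\le U^1$. The preceding estimates and Lemma 10 show that $\bar U\to\mathbf 1_{A_c}$ in $L^1_{\rm loc}$ as $\tau\to0$.

Now fix $\xi\in\mathcal K_c$. If $\|\zeta\|\le1$ and $\zeta\cdot\xi<0$, then
$$
1-h_j\cdot\zeta\ge\tfrac12\|\zeta-h_j\|^2\ge\frac{(h_j\cdot\xi)^2}{2\|\xi\|^2}.
$$
Consequently $(\zeta\cdot\xi)_-\le O_\xi(1)\,(1-h_j\cdot\zeta)$ throughout the unit ball. By (17), this implies $(\partial_\xi U^\lambda)_-\le O_\xi(\tau^{-1})\,\partial_\lambda U^\lambda$. Integrating in $\lambda$ gives
$$
E(\partial_\xi\bar U)_-\le O_\xi(\tau^{-1})\,E(U^1-U^0)\to0.
$$
Thus $\partial_\xi\mathbf 1_{A_c}\ge0$ in the sense of distributions. So $A_c+\xi\subset A_c$ up to a null set, and the claim follows. ∎

## E. Proof of Proposition 7

Let $A$ be any maximizer, in any dimension. One exists by Lemma 8.

**Reduction to cones.** We first check that $\mathcal K_c-\mathcal K_j$ contains the open half-space $\{\xi:h_{cj}\cdot\xi>0\}$. Given such a $\xi$, affine independence provides $\zeta$ for which $v_c\cdot\zeta=v_j\cdot\zeta$ exceeds every other $v_i\cdot\zeta$ by as much as we like. Then $\zeta+\xi/2\in\mathcal K_c$ and $\zeta-\xi/2\in\mathcal K_j$.

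Take $x\in A_c^\circ$ and $y\in A_j^\circ$. By Lemma 11, $A_c-A_j$ contains the half-space $x-y+\{\xi:h_{cj}\cdot\xi>0\}$. This half-space must miss the open ball of radius $d_{cj}$ about the origin, so $h_{cj}\cdot(x-y)\ge d_{cj}$.

Hence there are numbers $t_{cj}=-t_{jc}$ such that
$$
A_c^\circ\subset B_c(t):=\{x:h_{cj}\cdot x\ge t_{cj}+d_{cj}/2\ \text{ for all }j\ne c\}.
$$
In particular, $J(A)\le J(B(t))$. The model family $(\Lambda_c+sv_c)$ is $B(t^\star)$, where
$$
t^\star_{cj}=\frac{b_j-b_c}{\ell_{cj}}+\frac s2\,h_{cj}\cdot(v_c+v_j).
$$

**Optimizing the offsets.** Prékopa's theorem [19] states that marginals of log-concave functions are log-concave. So each function $t\mapsto\log\gamma(B_c(t)-\rho v_c)$ is concave.

By (1), on $\Lambda_c$ we have
$$
\frac{w_c}{\gamma(\Lambda_c-rv_c)}\,\varphi(x-rv_c)=e^{rg_{v,b}(x)}\varphi(x).
$$
The right side does not depend on $c$. Increase $t_{cj}$ from $t^\star_{cj}$, keeping $t_{jc}=-t_{cj}$. The $c$-th term of $J$ then decreases at rate $\int_{\Lambda_c\cap\Lambda_j}e^{rg_{v,b}}\varphi$, where the integral is over the common facet. The $j$-th term increases at the same rate.

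So $t^\star$ is a critical point of the concave function $J(B(\cdot))$, and therefore a global maximum. It follows that $J^\star=J(B(t^\star))$, which is the asserted inequality.

**Equality.** Suppose that $J(B(t))=J(B(t^\star))$ with $t_{cj}\ne t^\star_{cj}$ for some pair. Then every concave summand is affine on the segment from $t^\star$ to $t$.

The $c$-th summand is a multiple of the logarithm of a nondegenerate Gaussian distribution function, so it is real-analytic. It is therefore affine on the whole line through the segment. Being nonpositive, it is constant there. But it tends to $-\infty$ in the direction in which $t_{cj}\to+\infty$, a contradiction.

Hence $t=t^\star$. So $A_c^\circ\subset\Lambda_c+sv_c$ for every $c$, and equality of $J$ forces these sets to have equal measures. Finally, a Borel family attaining $J^\star$ differs from its closure by null sets, so the same conclusion holds for it. ∎
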